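\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AlgA}{\textsc{Distorted-Clock}}
\newcommand{\AlgB}{\textsc{Paced-Clock}}

\title{Optimal Submodular Procurement by Descending Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner that buys data from sellers with private costs. Its goal is to maximize the welfare $g(S)-c(S)$, where $g$ is a monotone submodular value and $c$ is the additive cost. Sealed-bid auctions can guarantee welfare $(1-1/e)\,g(T)-c(T)$ against every set $T$, which is optimal with polynomially many value queries. For descending auctions, the best known guarantee has $1/2$ in place of $1-1/e$. We close this gap with \AlgA, a randomized descending auction that approaches each seller once and makes one value query per seller. Its expected welfare is at least $(1-e^{-\beta})\,g(T)-\beta\,c(T)$ for all $T$ and all $\beta\in[0,1]$ simultaneously, and each of these trade-offs is optimal. A second auction, \AlgB, keeps this guarantee under packing constraints, up to an error that vanishes for large capacities. Both auctions also work online when items arrive in random order. In particular, we obtain the asymptotically optimal ratio $1-1/e-O(\sqrt{\log k/k})$ for the submodular secretary problem with $k$ irrevocable selections. The same ratio holds for stream-based active learning with an adaptive submodular utility, against the best pool-based policy.
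\end{abstract}

\section{Introduction}

Training examples, labels and measurements often have to be bought, and their owners know better than the buyer what they cost to provide. The buyer then faces an optimization problem, because the worth of an item depends on what else is bought. It also faces an incentive problem, because sellers may misreport their costs. This paper asks how much welfare is lost when the buyer is restricted to a particularly transparent kind of auction, in which prices only go down.

Let $\cN$ be a set of $n$ sellers, and let $g(A)$ be the value of hiring the sellers in $A\subseteq\cN$. We write $g(u\mid A)=g(A\cup\{u\})-g(A)$. Throughout, $g$ is accessed by value queries, satisfies $g(\varnothing)=0$, and is \emph{monotone}, that is, $g(u\mid A)\ge0$. It is \emph{submodular} if $g(u\mid A)\ge g(u\mid A')$ whenever $A\subseteq A'$. For $\gamma\in(0,1]$, it is \emph{$\gamma$-weakly submodular} if
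\[
\sum_{u\in T}g(u\mid A)\ge\gamma\,[g(A\cup T)-g(A)]\qquad\text{for all }A,T\subseteq\cN .
\]
Submodular functions satisfy this with $\gamma=1$, and smaller values of $\gamma$ arise in feature selection~\cite{DK11}. Seller $u$ has a private cost $c_u\ge0$, and we write $c(A)=\sum_{u\in A}c_u$. The buyer wants to maximize the \textbf{welfare}:
\begin{equation}\label{eq:problem}
\OPT=\max_{S\text{ feasible}}f(S),\qquad f(S)=g(S)-c(S).
\end{equation}
All sets are feasible unless we say otherwise. As $f$ is a difference, guarantees are stated with two parameters. An algorithm is an \emph{$(\alpha,\beta)$-approximation} if its output $S$ satisfies $\E[f(S)]\ge\alpha\,g(T)-\beta\,c(T)$ for every feasible $T$. For submodular $g$ and known costs, polynomially many queries suffice for a $(1-1/e,1)$-approximation~\cite{SVW17,Fel21,HFWK19}. They do not suffice for any $\alpha>1-e^{-\beta}$~\cite{BF22}.

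In a \textbf{descending auction}, also called a clock auction, every seller has a personal price that starts high and can only decrease. When its price drops, the seller either stays or quits for good. The sellers who remain at the end are hired at their final prices. Quitting exactly when the price falls below one's cost is an obviously dominant strategy, and winners need not reveal their costs~\cite{Li17,MS20}. A randomized descending auction is a distribution over such auctions, so it has these properties for every outcome of its coins. The drawback of the format is that the buyer cannot learn that a seller is expensive without losing that seller.

Deng et al.~\cite{DKM25} studied Problem~\eqref{eq:problem} with private costs. They gave a truthful sealed-bid auction that is a $(1-e^{-\beta},\beta+o(1))$-approximation for all $\beta\in[0,1]$. For descending auctions they obtained a $(1/2,1)$-approximation, which remains the best bound we know of. Their work leaves open whether this gap is inherent in the format. We show that it is not.

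\medskip\noindent\textbf{Our Results.}
Section~\ref{sec:auction} presents \AlgA, which visits the sellers in random order and makes a single offer to each.

\begin{theorem}\label{thm:main}
Let $g$ be $\gamma$-weakly submodular. \AlgA{} (Algorithm~\ref{alg:main}) is a randomized descending auction that makes at most $n+1$ value queries. It hires a set $S$, pays at most $g(S)$ in total, and satisfies
\[
\E[g(S)-c(S)]\ \ge\ (1-e^{-\gamma\beta})\,g(T)-\beta\,c(T)\qquad\text{for all }T\subseteq\cN\text{ and }\beta\in[0,1].
\]
\end{theorem}

The hardness result quoted above applies even when the costs are public (Appendix~\ref{sec:hard} includes a proof). Hence the theorem is tight.

\begin{corollary}\label{cor:tight}
For submodular $g$ and every $\beta\in(0,1]$, the largest $\alpha$ for which some randomized descending auction with polynomially many queries is an $(\alpha,\beta)$-approximation is $1-e^{-\beta}$. For $\beta=1$ it is $1-1/e\approx0.632$.
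\end{corollary}

Section~\ref{sec:packing} adds packing constraints. There are $m$ resources, each of capacity $B\ge1$, and seller $u$ uses a publicly known amount $a_{uj}\in[0,1]$ of resource $j$. A set is feasible if it exceeds no capacity. Let $k\ge B$ be a known upper bound on the size of a feasible set. The cardinality constraint $|S|\le k$ is the case $m=1$, $a_{u1}=1$, $B=k$.

\begin{theorem}\label{thm:packing}
Let $g$ be submodular and let $\eta=\sqrt{2\ln(2mk)/B}$. \AlgB{} (Algorithm~\ref{alg:packing}) is a randomized descending auction that makes at most $n+1$ value queries. It always hires a feasible set $S$, pays at most $g(S)$ in total, and satisfies
\[
\E[g(S)-c(S)]\ \ge\ (1-e^{-\beta})\,g(T)-\beta\,c(T)-12\eta\cdot\OPT\qquad\text{for all feasible }T\text{ and }\beta\in[0,1].
\]
\end{theorem}

Both auctions can be run online on items that arrive in uniformly random order. With zero costs and a cardinality constraint, this is the \emph{submodular secretary problem}: $n$ is known, only arrived items can be queried, and each item must be accepted or rejected irrevocably on arrival. The best earlier ratio we know of tends to $1/e$ as $k$ grows, and it needs exponential time~\cite{KT17}.

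\begin{corollary}\label{cor:secretary}
The monotone submodular secretary problem with at most $k$ selections has an algorithm that makes one query per item and has competitive ratio $1-1/e-12\sqrt{2\ln(2k)/k}$. The limit $1-1/e$ cannot be improved with polynomially many queries.
\end{corollary}

Finally, Section~\ref{sec:active} extends both welfare guarantees to items whose outcomes are random and are seen only after purchase, as in active learning.

\section{Related Work}

Sviridenko et al.~\cite{SVW17} gave the first algorithms with a guarantee of the form $(1-1/e,1)$. Feldman~\cite{Fel21} introduced the weight $e^{t-1}$ on the submodular term, which we use. Harshaw et al.~\cite{HFWK19} turned it into fast combinatorial algorithms and extended it to weakly submodular functions. Their unconstrained algorithm is the closest one to Algorithm~\ref{alg:main}. It samples items \emph{with replacement} and accepts an item if its weighted marginal value exceeds its cost. Read as an auction, it may return with a higher offer to a seller who has already refused, so it is not descending. Offline guarantees for $\beta>1$ appear in~\cite{JYY21}.

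Kazemi et al.~\cite{KMFK21} and Nikolakaki et al.~\cite{NET21} handle items in arbitrary order by comparing the marginal value with a fixed multiple of the cost, plus a threshold when the size of the solution is limited. Our acceptance test has this form, with both the multiple and the threshold changing over time. The $(1/2,1)$ descending auction of~\cite{DKM25} is built on the algorithm of~\cite{NET21}. Descending and online auctions have also been studied under a budget on payments~\cite{BGG22,CHSX26,CFT26}, a constraint that we do not consider.

The submodular secretary problem was introduced in~\cite{BHZ13,GRST10}. Feldman et al.~\cite{FNS11} obtained the ratio $0.170$. For large $k$, Kesselheim and T\"onnis~\cite{KT17} obtained about $0.275$ in polynomial time and $1/e$ in exponential time. The ratio $1-1/e-\eps$ was known for algorithms that keep a shortlist or buffer and choose from it after the stream ends~\cite{ASS19,LRVZ21}. See~\cite{BFLS26} for recent work on that model. Our algorithms keep no shortlist.

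Our analysis uses three further known ideas. The first is that deleting a rejected item does not change a greedy run. This underlies randomized distributed submodular maximization~\cite{BENW15,MZ15}, and~\cite{KMFK21} applies it to the algorithm of~\cite{HFWK19}. The second is the use of random arrival times and time-dependent prices, with welfare split between the two sides of the market, as in prophet secretary problems~\cite{EHKS18}. The third is the exponential pricing of resources in online packing~\cite{AD15,GM16}. The step that joins them is Lemma~\ref{lem:surplus}. It shows that approaching each seller once gives the same lower bound on the sellers' surplus as sampling with replacement would.

\section{Descending Auction}\label{sec:auction}

This section describes the auction of Theorem~\ref{thm:main}. All prices open at $g(\cN)$. To \emph{offer} $p$ to a seller means the following. If $p>0$, we lower the seller's price to $p$ and never change it again. If $p\le0$, we dismiss the seller by lowering its price below zero. Thus seller $u$ is hired if and only if $p>0$ and $c_u\le p$.

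Each seller receives a random time $t$ and is offered the fraction
\[
w(t)=e^{\gamma(t-1)}
\]
of its marginal value. This fraction rises with time. Every personal price nevertheless descends, since no seller is approached twice.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\AlgA}\label{alg:main}
Draw independent uniform times $t_u\in(0,1)$ for $u\in\cN$, and let $S\gets\varnothing$.\;
\For{each seller $u$, in increasing order of $t_u$}{
Offer $w(t_u)\cdot g(u\mid S)$ to $u$. If $u$ stays, add it to $S$.\;
}
\Return{$S$.}
\end{algorithm}

\subsection{What if Prices Move in Ticks?}

Suppose that each price must fall in steps of size $\delta$. We then implement a positive offer $p$ by lowering the price to the first grid point that is at most $p$.

\begin{observation}\label{obs:ticks}
With ticks of size $\delta$, the guarantee of Theorem~\ref{thm:main} decreases by at most $\delta|T|$.
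\end{observation}
\begin{proof}
Let $c'_u$ be $c_u$ rounded up to the price grid of $u$. The seller survives a positive offer $p$ exactly when $c'_u\le p$. So the auction hires the same set as Algorithm~\ref{alg:main} on the costs $c'$. Apply the theorem to $c'$ and use $c_u\le c'_u\le c_u+\delta$.
\end{proof}

Descending auctions can also be described, as in~\cite{DKM25}, by a demand oracle with internal state. The oracle names a subset of the active sellers, an adversary chooses an active seller outside this subset whose price then falls by a tick, and the auction stops when all active sellers are named. Our auction fits this description. The oracle names every active seller except the one whose offer is being implemented, which leaves the adversary no choice.

The order of the offers is therefore random and under the buyer's control. Auctions that make one binding offer per seller do need randomness.

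\begin{observation}
No deterministic auction that makes one binding offer per seller is an $(\alpha,1)$-approximation with $\alpha>1/2$.
\end{observation}
\begin{proof}
Take two sellers and $g(S)=\min\{|S|,1\}$. Give cost $1/2$ to the seller who is approached first. If it is hired, give cost $0$ to the other, so that the welfare is at most $1/2<\alpha$. Otherwise give cost $1$ to the other, so that the welfare is $0<\alpha-1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof has two steps. We first bound the surplus of the sellers, and then show that the surplus of the buyer supplies what is missing. We treat a slightly more general process, which is used again in later sections.

Let $U\subseteq\cN$ be a set of sellers with independent uniform times $t_u\in(0,1)$. The times are distinct almost surely. The \emph{record} $H_t$ lists the sellers hired strictly before time $t$, together with their times, and $S_t$ is the set of these sellers. A \emph{price rule} is a bounded measurable function $p(u,t,H)$ such that $p(u,t,H)\le0$ whenever $u$ appears in $H$. Seller $u$ is offered $p_u=p(u,t_u,H_{t_u})$, and the output is $S=S_1$. It is essential that the record says nothing about sellers who were not hired. We write $x^+=\max\{x,0\}$.

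\begin{lemma}\label{lem:surplus}
For every price rule,
\[
\E\Big[\sum_{u\in S}(p_u-c_u)\Big]\ \ge\ \int_0^1\E\Big[\sum_{u\in U}\big(p(u,t,H_t)-c_u\big)^+\Big]\,dt .
\]
\end{lemma}

Note that the sum on the right includes the sellers who have already quit by time $t$.

\begin{proof}
Fix $u\in U$. Its contribution to the sum on the left is $(p_u-c_u)^+$, whether or not it is hired. Let $H^{-u}_t$ be the record of the process on $U\setminus\{u\}$, run with the same rule and the same times. This process is independent of $t_u$, and $H_{t_u}=H^{-u}_{t_u}$. Integrating over $t_u$ gives
\begin{equation}\label{eq:loo}
\E\big[(p_u-c_u)^+\big]=\int_0^1\E\Big[\big(p(u,t,H^{-u}_t)-c_u\big)^+\Big]\,dt .
\end{equation}
We claim that for every $t$ and every outcome of the times,
\begin{equation}\label{eq:pointwise}
\big(p(u,t,H^{-u}_t)-c_u\big)^+\ \ge\ \big(p(u,t,H_t)-c_u\big)^+ .
\end{equation}
If $u\in S_t$, the right-hand side is zero. If $u\notin S_t$, then either $u$ has not been approached before time $t$, or it was approached and left the record unchanged. By induction over the arrivals before $t$, every other seller then receives the same offer in both processes. Hence $H_t=H_t^{-u}$, and~\eqref{eq:pointwise} is an equality. Substituting~\eqref{eq:pointwise} into~\eqref{eq:loo} and summing over $u$ proves the lemma.
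\end{proof}

We now specialize to rules of the form
\begin{equation}\label{eq:rule}
p(u,t,H_t)=w(t)\,g(u\mid S_t)-d_t(u),
\end{equation}
where the \emph{deduction} $d_t(u)\ge0$ is a bounded measurable function of $u$, $t$ and $H_t$. This is a price rule, because $g(u\mid S_t)=0$ for $u\in S_t$. Let $D=\sum_{u\in S}d_{t_u}(u)$ be the total deduction applied to hired sellers.

\begin{lemma}\label{lem:welfare}
Let $g$ be $\gamma$-weakly submodular. Under the rule~\eqref{eq:rule}, every $T\subseteq U$ and $\beta\in[0,1]$ satisfy
\[
\E[f(S)]\ \ge\ (1-e^{-\gamma\beta})\,g(T)-\beta\,c(T)+\E\Big[D-\int_0^1\sum_{u\in T}d_t(u)\,dt\Big].
\]
\end{lemma}
\begin{proof}
For $u\in S$, let $v_u=g(u\mid S_{t_u})$. Put $V_t=\sum_{u\in S_t}v_u$, which equals $g(S_t)$. Since $w'=\gamma w$ and $w(1)=1$,
\[
\int_0^1\gamma w(t)V_t\,dt=\sum_{u\in S}v_u\int_{t_u}^1w'(t)\,dt=\sum_{u\in S}\big(1-w(t_u)\big)v_u .
\]
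Moreover, $w(t_u)v_u=p_u+d_{t_u}(u)$. Therefore
\[
V_1-c(S)=D+\int_0^1\gamma w(t)V_t\,dt+\sum_{u\in S}(p_u-c_u).
\]
Taking expectations and applying Lemma~\ref{lem:surplus} yields
\begin{equation}\label{eq:master}
\E[V_1-c(S)]\ \ge\ \E[D]+\int_0^1\E\Big[\gamma w(t)V_t+\sum_{u\in U}\big(w(t)\,g(u\mid S_t)-d_t(u)-c_u\big)^+\Big]\,dt .
\end{equation}
For $t<1-\beta$, we use only that the expression in brackets is non-negative, and hence at least $-\sum_{u\in T}d_t(u)$. For $t\ge1-\beta$, we keep the terms with $u\in T$ and use $x^+\ge x$. Weak submodularity and monotonicity give
\begin{equation}\label{eq:cover}
\gamma V_t+\sum_{u\in T}g(u\mid S_t)\ \ge\ \gamma\,g(S_t\cup T)\ \ge\ \gamma\,g(T).
\end{equation}
So for these $t$ the expression is at least $\gamma w(t)g(T)-c(T)-\sum_{u\in T}d_t(u)$. The lemma follows from $\int_{1-\beta}^1\gamma w(t)\,dt=1-e^{-\gamma\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
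Algorithm~\ref{alg:main} uses the rule~\eqref{eq:rule} with $U=\cN$ and no deductions, so Lemma~\ref{lem:welfare} gives the welfare bound. Every offer is at most the opening price $g(\cN)$, so the auction is descending. The payments sum to $\sum_{u\in S}w(t_u)v_u\le g(S)$. The algorithm queries $g(\cN)$ once, and $g(S\cup\{u\})$ once for each seller $u$.
\end{proof}

\section{Packing Constraints}\label{sec:packing}

When resources are limited, the buyer must avoid spending them too early. \AlgB{} charges each seller for the resources it would use. The charge for a resource rises while consumption is ahead of schedule and falls while it is behind. Once its scale is fixed, the charge depends only on the time and on past hires, so the lemmas of Section~\ref{sec:proof} apply. The scale comes from a small sample of sellers.

In this section $g$ is submodular and $w(t)=e^{t-1}$. We assume that $\eta\le1/6$. Otherwise the auction hires nobody, which satisfies Theorem~\ref{thm:packing} because $1-e^{-\beta}\le\beta$ implies
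\begin{equation}\label{eq:bench}
(1-e^{-\beta})\,g(T)-\beta\,c(T)\le\beta f(T)\le\OPT\qquad\text{for every feasible }T .
\end{equation}
The definition of $\eta$, together with $\eta\le1/6$ and $k\ge B$, gives
\begin{equation}\label{eq:params}
e^{\eta^2B}=4m^2k^2,\qquad\eta^2\ge1/B\ge1/k,\qquad\eta B\ge1/\eta\ge6 .
\end{equation}
Let $L_j(t)=\sum_{u\in S_t}a_{uj}$ be the load on resource $j$. Given a scale $M\ge0$, define
\begin{equation}\label{eq:lambda}
\lambda_j(t)=\frac{\eta^2M}{m}\exp\Big(\eta\big[L_j(t)-(1-3\eta)Bt\big]\Big),\qquad d_t(u)=\sum_{j=1}^ma_{uj}\lambda_j(t).
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\AlgB}\label{alg:packing}
Put each seller in a sample $R$ independently with probability $\eta$.\;
Lower the price of each $u\in R$ continuously until it quits.\;
From the exit prices, compute $M\gets\max_{u\in R}\,(g(\{u\})-c_u)^+$, with $M=0$ if $R=\varnothing$.\;
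Draw independent uniform times $t_u\in(0,1)$ for $u\in\cN\setminus R$, and let $S\gets\varnothing$.\;
\For{each $u\in\cN\setminus R$, in increasing order of $t_u$}{
\lIf{$S\cup\{u\}$ is infeasible}{dismiss $u$.}
\lElse{offer $w(t_u)\cdot g(u\mid S)-d_{t_u}(u)$ to $u$, and add $u$ to $S$ if it stays.}
}
\Return{$S$.}
\end{algorithm}

The exit price of a sampled seller is its cost, unless the cost exceeds the opening price, in which case the seller does not affect $M$. With ticks, the auction behaves as it would on rounded costs, exactly as in Observation~\ref{obs:ticks}.

\paragraph{Proof of Theorem~\ref{thm:packing}.}
Call a seller $u$ \emph{heavy} if $g(\{u\})-c_u>M$. Call the sample $R$ \emph{good} if there are at most $\eta B$ heavy sellers.

\begin{lemma}\label{lem:good}
The sample is good with probability at least $1-1/(4k^2)$.
\end{lemma}
\begin{proof}
If $n\le\eta B$, every sample is good. Otherwise, sort the sellers by decreasing $g(\{u\})-c_u$. The sample is good whenever it contains one of the first $\lfloor\eta B\rfloor+1$ sellers. It misses them all with probability at most $(1-\eta)^{\eta B}\le e^{-\eta^2B}\le1/(4k^2)$.
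\end{proof}

The \emph{unchecked run} is Algorithm~\ref{alg:packing} with the feasibility test removed. For a fixed $R$, it uses the rule~\eqref{eq:rule} on $U=\cN\setminus R$. The next lemma shows that for a good sample the charges alone enforce the constraints.

\begin{lemma}\label{lem:feasible}
If $R$ is good, the unchecked run hires a feasible set for every outcome of the times. Consequently, it hires the same sellers as Algorithm~\ref{alg:packing}.
\end{lemma}
\begin{proof}
Suppose not, and stop the unchecked run at the first hire that overloads some resource $j$. At most $k+1$ sellers have then been hired. Call a hire \emph{late} if the load on $j$ just before it is at least $(1-2\eta)B$. The hires that are not late contribute at most $(1-2\eta)B+1$ to this load. The heavy sellers contribute at most $\eta B$.

Consider a late hire $u$ that is not heavy. By~\eqref{eq:lambda} and~\eqref{eq:params},
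\[
\lambda_j(t_u)\ \ge\ \frac{\eta^2M}{m}\,e^{\eta^2B}\ \ge\ (k+1)M .
\]
Since $u$ is hired, $p_u>0$ and $c_u\le p_u$. In particular $g(u\mid S_{t_u})>0$. Using $w(t_u)<1$ and submodularity, we get
\[
a_{uj}\lambda_j(t_u)\le d_{t_u}(u)\le w(t_u)\,g(u\mid S_{t_u})-c_u<g(\{u\})-c_u\le M .
\]
Hence $M>0$ and $a_{uj}<1/(k+1)$. All such hires together contribute at most $1$. The total load on $j$ is thus at most $(1-\eta)B+2\le B$, a contradiction.

It follows that the feasibility test dismisses only sellers whom the unchecked run does not hire either. By induction over the arrivals, the two runs agree.
\end{proof}

Next we compare the deductions actually applied with those that a feasible set could incur. Let $\Lambda(t)=\sum_j\lambda_j(t)$.

\begin{lemma}\label{lem:pacing}
In every run, every feasible set $T$ satisfies $\int_0^1\sum_{u\in T}d_t(u)\,dt\le(1+8\eta)D+2\eta M$.
\end{lemma}
\begin{proof}
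The function $\Lambda$ starts at $\eta^2M$ and stays non-negative. Between hires, its derivative is $-\eta(1-3\eta)B\Lambda(t)$. Hiring $u$ increases it by
\[
\sum_j\lambda_j(t_u)\big(e^{\eta a_{uj}}-1\big)\le\eta(1+\eta)\,d_{t_u}(u),
\]
because $e^x\le1+x+x^2$ on $[0,1]$. Therefore
\[
\eta(1-3\eta)B\int_0^1\Lambda(t)\,dt\le\eta^2M+\eta(1+\eta)D .
\]
Feasibility of $T$ gives $\sum_{u\in T}d_t(u)\le B\Lambda(t)$. Finally, $\eta\le1/6$ implies $\frac{1}{1-3\eta}\le2$ and $\frac{1+\eta}{1-3\eta}\le1+8\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
The output is feasible by construction. The claims about prices, payments and queries follow as for Theorem~\ref{thm:main}. Each hired seller satisfies $d_{t_u}(u)\le g(u\mid S_{t_u})-c_u$, and singletons are feasible. Hence every run of Algorithm~\ref{alg:packing} has
\begin{equation}\label{eq:DM}
0\le D\le f(S)\le\OPT\qquad\text{and}\qquad M\le\OPT .
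\end{equation}

Fix a feasible $T$ and order it arbitrarily. For $u\in T$, let $\mu_u$ be the marginal value of $u$ with respect to its predecessors in $T$, and define
\[
X_R=\sum_{u\in T\setminus R}\big[(1-e^{-\beta})\mu_u-\beta c_u\big].
\]
Then $X_\varnothing=(1-e^{-\beta})g(T)-\beta c(T)$ and $\E[X_R]=(1-\eta)X_\varnothing$. Each term of $X_R$ is at most $\beta(g(\{u\})-c_u)\le\OPT$, so $X_R\le k\cdot\OPT$.

Condition on a good $R$. By Lemma~\ref{lem:feasible}, we may apply Lemma~\ref{lem:welfare} with $\gamma=1$ to the set $T\setminus R$. Submodularity gives $g(T\setminus R)\ge\sum_{u\in T\setminus R}\mu_u$, and so
\begin{equation}\label{eq:conditional}
\E[f(S)\mid R]\ \ge\ X_R+\E\Big[D-\int_0^1\sum_{u\in T\setminus R}d_t(u)\,dt\ \Big|\ R\Big].
\end{equation}
By Lemma~\ref{lem:pacing} and~\eqref{eq:DM}, this is at least $X_R-10\eta\cdot\OPT$. If $R$ is not good, we still have $\E[f(S)\mid R]\ge0\ge X_R-k\cdot\OPT$. Averaging over $R$ with Lemma~\ref{lem:good} gives
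\[
\E[f(S)]\ \ge\ (1-\eta)X_\varnothing-10\eta\cdot\OPT-\frac{\OPT}{4k}\ \ge\ X_\varnothing-12\eta\cdot\OPT ,
\]
where the last step uses~\eqref{eq:bench} and $1/k\le\eta^2\le\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:secretary}]
We simulate Algorithm~\ref{alg:packing} on a random-order stream. Draw $r$ from the binomial distribution with parameters $n$ and $\eta$, and let $R$ be the first $r$ items. Draw $n-r$ independent uniform times, sort them, and assign them to the remaining items in order of arrival. The sample and the times then have the same joint distribution as in Algorithm~\ref{alg:packing}. No opening price is needed. Each item is decided on arrival, after one query to $\{u\}$ or to $S\cup\{u\}$. Now apply Theorem~\ref{thm:packing} with zero costs, $m=1$, $B=k$, $\beta=1$ and an optimal $T$. The optimality of $1-1/e$ holds even offline~\cite{NW78}; see Appendix~\ref{sec:hard}.
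\end{proof}

The same simulation works with costs and general packing constraints. With $r=0$, it applies to Algorithm~\ref{alg:main}.

\section{Stream-Based Active Learning}\label{sec:active}

In active learning, the value of querying a point depends on the labels obtained so far. A pool-based learner may query any point at any time. A stream-based learner sees the points in random order and must decide on each one immediately. For adaptive submodular utilities and a budget of $k$ labels, the pool-based greedy policy achieves a $1-1/e$ fraction of the optimum~\cite{GK11}. For streams, Fujii and Kashima~\cite{FK16} obtained smaller constant factors under a stronger assumption. We show that the pool-based guarantee is asymptotically attainable on a stream.

Each item $u$ has an outcome $\Phi(u)$ in a finite set, which is revealed only if $u$ is selected. The joint distribution of $\Phi$ is known, and $\Phi$ is independent of the sample and the times. The costs are fixed. Selecting $A$ has value $g(A,\Phi)$, with $g(\varnothing,\Phi)=0$. For a list $\psi$ of outcomes of a set $A$ that has positive probability, let
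\[
\Delta(u\mid\psi)=\E\big[g(A\cup\{u\},\Phi)-g(A,\Phi)\ \big|\ \Phi\text{ agrees with }\psi\big].
\]

\begin{definition}[\cite{GK11}]
The utility $g$ is adaptive monotone and adaptive submodular if $0\le\Delta(u\mid\psi')\le\Delta(u\mid\psi)$ for every $u$ whenever $\psi'$ extends $\psi$.
\end{definition}

A \emph{policy} selects items one at a time from all of $\cN$, knowing the costs and the outcomes observed so far. It is feasible if its selected set always is. In this section $f(A)=g(A,\Phi)-c(A)$, and $\OPT$ is the largest expected welfare of a feasible policy. Let $\psi_t$ be the outcomes of $S_t$. We run our algorithms with $\Delta(u\mid\psi_t)$ in place of $g(u\mid S_t)$, with $\Delta(u\mid\varnothing)$ in place of $g(\{u\})$, and with $\gamma=1$. Prices open at $\max_u\Delta(u\mid\varnothing)$.

\begin{theorem}\label{thm:adaptive}
Let $g$ be adaptive monotone and adaptive submodular. Let $T$ be the random set selected by a feasible policy $\pi$, and let $\beta\in[0,1]$. Without constraints, Algorithm~\ref{alg:main} satisfies
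\[
\E[g(S,\Phi)-c(S)]\ \ge\ (1-e^{-\beta})\,\E[g(T,\Phi)]-\beta\,\E[c(T)].
\]
Under packing constraints, Algorithm~\ref{alg:packing} satisfies the same bound with an additive loss of $12\eta\cdot\OPT$.
\end{theorem}
\begin{proof}
By averaging, we may assume that $\pi$ is deterministic. We use the following telescoping identity. If a deterministic policy selects the set $A$, then
\begin{equation}\label{eq:telescope}
\E[g(A,\Phi)]=\E\Big[\sum_{u\in A}\Delta(u\mid\text{outcomes observed before selecting }u)\Big].
\end{equation}
It holds because the policy reaches a node of its decision tree exactly when $\Phi$ agrees with the outcomes on the path to that node.

Fix $R$. For Algorithm~\ref{alg:main} take $R=\varnothing$, and for Algorithm~\ref{alg:packing} take $R$ to be good. Lemmas~\ref{lem:good}--\ref{lem:pacing} hold unchanged, since the only property of $g$ they use is that marginals are at most their initial values. Let $V_t=\sum_{u\in S_t}\Delta(u\mid\psi_{t_u})$. For $u\in T$, let $\mu_u$ be the value of $\Delta(u\mid\cdot)$ at the outcomes that $\pi$ has observed before selecting $u$.

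For fixed times, our algorithm stopped at time $t$ is a deterministic policy $\sigma$. By~\eqref{eq:telescope}, $\E[V_t]=\E[g(S_t,\Phi)]$. Now run $\sigma$ and then run $\pi$ from its start, reusing any outcomes already known. By adaptive submodularity, each new item $u$ of $T$ has marginal at most $\min\{\Delta(u\mid\psi_t),\mu_u\}$. So~\eqref{eq:telescope} gives
\[
\E[g(S_t\cup T,\Phi)]\le\E\Big[V_t+\sum_{u\in T\setminus R}\Delta(u\mid\psi_t)+\sum_{u\in T\cap R}\mu_u\Big].
\]
Running the two policies in the opposite order and using $\Delta\ge0$ gives $\E[g(S_t\cup T,\Phi)]\ge\E[\sum_{u\in T}\mu_u]$. Combining these bounds and averaging over the times, we obtain
\begin{equation}\label{eq:adcover}
\E\Big[V_t+\sum_{u\in T\setminus R}\Delta(u\mid\psi_t)\Big]\ \ge\ \E\Big[\sum_{u\in T\setminus R}\mu_u\Big].
\end{equation}

For each fixed $\Phi$, the offers form a price rule. The derivation of~\eqref{eq:master} therefore applies with $v_u=\Delta(u\mid\psi_{t_u})$, and we average it over $\Phi$. For $t\ge1-\beta$, keep the terms with $u\in T\setminus R$ and use~\eqref{eq:adcover} in place of~\eqref{eq:cover}. This proves~\eqref{eq:conditional} with
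\[
X_R=\E_\Phi\Big[\sum_{u\in T\setminus R}\big((1-e^{-\beta})\mu_u-\beta c_u\big)\Big].
\]
By~\eqref{eq:telescope}, $X_\varnothing$ is the right-hand side in the theorem. This proves the claim for Algorithm~\ref{alg:main}, which has no deductions.

For Algorithm~\ref{alg:packing}, we check the remaining facts used in the proof of Theorem~\ref{thm:packing}. As before, $X_\varnothing\le\OPT$, and $\E[X_R]=(1-\eta)X_\varnothing$ because $R$ is independent of $\Phi$. The inequalities $\mu_u-c_u\le\Delta(u\mid\varnothing)-c_u\le\OPT$ give $X_R\le k\cdot\OPT$ and $M\le\OPT$. Every run has $0\le D\le V_1-c(S)$, and the algorithm is a mixture of feasible policies. Hence $0\le\E[D\mid R]\le\E[f(S)\mid R]\le\OPT$ for every $R$, good or not. The rest of that proof now applies verbatim.
\end{proof}

Taking zero costs and using the simulation from the proof of Corollary~\ref{cor:secretary} gives the following.

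\begin{corollary}
For an adaptive monotone and adaptive submodular utility, a stream-based learner with a budget of $k$ labels can achieve a $1-1/e-12\sqrt{2\ln(2k)/k}$ fraction of the expected utility of the best pool-based policy with the same budget.
\end{corollary}

\section{Conclusion}

For every $\beta\in[0,1]$, randomized descending auctions achieve the best $(\alpha,\beta)$-approximation available to any polynomial-query algorithm, even one that is told the costs. One offer per seller suffices. The same analysis handles packing constraints with large capacities, and it gives asymptotically optimal ratios for the submodular secretary problem and for stream-based active learning.

Our welfare guarantees hold in expectation, and we do not know whether a deterministic descending auction can improve on $(1/2,1)$. We also leave open the optimal trade-off for descending auctions when $\beta>1$, and the optimal guarantees for small capacities.

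\appendix
\section{The Matching Hardness Bound}\label{sec:hard}

The following bound is known~\cite{NW78,BF22}. We include the standard hidden-set argument to make Corollaries~\ref{cor:tight} and~\ref{cor:secretary} self-contained.

\begin{lemma}
Fix $\beta>0$. Suppose that an algorithm knows the costs, makes $\mathrm{poly}(n)$ value queries, and is an $(\alpha,\beta)$-approximation for every monotone submodular $g$ without constraints. Then $\alpha\le1-e^{-\beta}$. With zero costs and the constraint $|S|\le k$, no algorithm making $\mathrm{poly}(n)$ queries has a ratio above $1-1/e+o(1)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Fix $\eps\in(0,1)$, let $n=k^2$, and let $O$ be a uniformly random set of $k$ items. Define $\varphi(y)=e^{-y}$ on $[0,\eps]$ and $\varphi(y)=e^{-\eps}(1+\eps-y)$ on $[\eps,1]$. This function is positive, decreasing, convex, and at most $e^{-y}$. Let
\[
g(S)=\min\Big\{1-e^{-|S\setminus O|/k}\,\varphi\big(|S\cap O|/k\big),\ 1-\eps\Big\},\qquad h(S)=\min\big\{1-e^{-|S|/k},\ 1-\eps\big\}.
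\]
Before truncation, both functions have non-negative and non-increasing marginals, so $g$ and $h$ are monotone submodular. Also $g(O)=1-\eps$.

We have $g(S)=h(S)$ if $|S\cap O|\le\eps k$, and also if $|S|\ge k\ln(1/\eps)$. For any fixed $S$, a union bound therefore gives
\[
\Pr[g(S)\ne h(S)]\le2^{k\ln(1/\eps)}(k/n)^{\eps k}\le e^{-k}
\]
for large $k$. Fix the coins of the algorithm and run it on $h$. With probability $1-o(1)$ over $O$, the functions $g$ and $h$ agree on all of its queries and on its output $S$. On this event it also returns $S$ when run on $g$.

Give every item the cost $e^{-\beta}/k$. The expected welfare, averaged over $O$, is then at most
\[
\max_{x\ge0}\big(1-e^{-x}-e^{-\beta}x\big)+o(1)=1-e^{-\beta}-\beta e^{-\beta}+o(1).
\]
Comparison with $T=O$ requires at least $\alpha(1-\eps)-\beta e^{-\beta}$. Letting $k\to\infty$ and then $\eps\to0$ proves the first claim. The second follows in the same way from $h(S)\le1-1/e$ for $|S|\le k$.
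\end{proof}

\end{document}
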